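# A Short Proof of the Equivalence of Infinite Horizon and Global Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiatsupaibul and Smith showed that discounted infinite horizon optimization is equivalent to minimizing a Hölder function on $[0,1]$. Their model has binary decisions, a closed feasible set, and period costs that depend only on the decisions made so far and grow geometrically at a rate below the discount rate. We give a shorter proof in the same model. The equivalence follows from one penalized minimization, with no Hölder estimate on the cost. A separate three-line estimate gives their explicit parameters and their Lipschitz theorem in higher dimensions, with constants that are best possible for their encodings.

**Key Words and Phrases** infinite horizon optimization, global optimization, Hölder continuity, penalty functions

## 1 Introduction

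Our aim is to simplify the proof of the equivalence theorem of Kiatsupaibul and Smith [1], keeping its hypotheses and all of its conclusions.

The proof in [1] first transfers the cost to a subset of a Cantor set. It shows the transferred cost to be Hölder using a lemma on nearby points, a bracketing of distances between powers of 3, and a separate case for distant points. It then extends the function to $[0,1]$ and checks that no new minimizers appear.

We instead minimize a single function of a strategy and a real number. This gives the equivalence at once, for any prescribed Hölder parameters (Theorem 1), without an intermediate problem on a Cantor set. An estimate is needed only to show that the new objective also reproduces the costs of *nonoptimal* strategies (Theorem 2). We index that estimate by the first period in which two strategies differ, so the lemma, the bracketing and the case distinction are not needed.

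The ingredients are known. Both encodings, the gap between ternary expansions, and the telescoping sum of Section 3 come from [1]. Formula (5) is that of McShane [3], which [1] uses as an extension; for exponent 1 it is also called the Pasch–Hausdorff envelope. That this envelope preserves the minimizers of a lower semicontinuous function is in Tang, Zhang and Guo [6, Proposition 2.5], who credit a special case to Hiriart-Urruty. Measuring regularity by the first disagreement is standard in symbolic dynamics [5, Chapter 1]. Our contribution is the shorter argument and the sharp constants. No result from these works is assumed.

The transformation was later developed algorithmically by Kiatsupaibul, Smith and Zabinsky [2]. We had access only to the abstract of [2], so our comparisons are with [1]. A related binary encoding appears in Muraleedharan [4].

## 2 Mathematical Model

Let $Z=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. This space is compact under componentwise convergence. The feasible strategies form a nonempty closed set $S\subseteq Z$. Given a discount rate $r>0$ and period costs $c:S\times\mathbb N\to\mathbb R$, the total cost is

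$$\tilde c(s)=\sum_{n=1}^\infty \frac{c(s,n)}{(1+r)^n}. \tag{1}$$

The assumptions are those of [1].

1. The cost $c(s,n)$ is determined by $s_1,\dots,s_n$.
2. There are $B>0$ and $0<\gamma<r$ with $|c(s,n)|\le B(1+\gamma)^n$ for all $s\in S$ and $n\in\mathbb N$.

Write

$$\beta=\frac{1+\gamma}{1+r}<1,\qquad D=\frac{2B\beta}{1-\beta}.$$

The $n$th term of (1) is continuous in $s$ and at most $B\beta^n$ in absolute value. Hence $\tilde c$ is continuous on the compact set $S$.

**Program 1**

$$\min\ \tilde c(s)\qquad \text{s.t. } s\in S.$$

Let $c_*$ be its optimal value and $S_*\neq\emptyset$ its set of optimal strategies.

For $M>0$ and $0<\alpha\le1$, call a function $f$ *$(M,\alpha)$-Hölder* if throughout its domain

$$|f(y)-f(z)|\le M|y-z|^\alpha. \tag{2}$$

**Program 2**

$$\min\ f(y)\qquad \text{s.t. } y\in[0,1],$$

where $f$ satisfies (2) for some $M$ and $\alpha$.

The programs are *equivalent* if every instance of either can be converted into an instance of the other, together with a map taking optimal solutions of the new instance to optimal solutions of the old one. The maps below reach every optimal solution, and the optimal values agree.

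## 3 From Global Optimization to Infinite Horizon Optimization

This direction follows [1]. For $s\in Z$, let $\sigma_n(s)=\sum_{k=1}^n s_k2^{-k}$, with $\sigma_0=0$, and let $\sigma=\lim_n\sigma_n$. The map $\sigma$ takes $Z$ onto $[0,1]$.

**Proposition 1** *Let $f$ be $(M,\alpha)$-Hölder on $[0,1]$, and let $r>0$. There is an instance of Program 1 with $S=Z$ and $\tilde c=f\circ\sigma$. In particular, $\sigma$ maps $S_*$ onto the set of minimizers of $f$.*

**Proof.** Set

$$c(s,n)=rf(0)+(1+r)^n\big[f(\sigma_n(s))-f(\sigma_{n-1}(s))\big].$$

Assumption 1 is clear. By (2), the bracket is at most $M2^{-\alpha n}$ in absolute value. So Assumption 2 holds with $B=M+r|f(0)|$ and any $\gamma\in(0,r)$ satisfying $1+\gamma\ge2^{-\alpha}(1+r)$. In (1), the constant terms sum to $f(0)$ and the brackets telescope to $f(\sigma(s))-f(0)$. ∎

## 4 From Infinite Horizon Optimization to Global Optimization

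Encode a strategy by

$$x(s)=\sum_{n=1}^\infty s_n3^{-n}\in[0,1]. \tag{3}$$

The map $x$ is continuous by uniform convergence. It is one-to-one because a number has at most one ternary expansion without the digit 2.

Fix any $M>0$ and $0<\alpha\le1$. For $y\in[0,1]$ and $s\in S$, define

$$\Phi(y,s)=\tilde c(s)+M|y-x(s)|^\alpha, \tag{4}$$

$$F(y)=\min_{s\in S}\Phi(y,s). \tag{5}$$

The minimum is attained, since $\Phi$ is continuous and $S$ is compact.

**Theorem 1** *The function $F$ is $(M,\alpha)$-Hölder on $[0,1]$. Its minimum is $c_*$, and its set of minimizers is $x(S_*)$.*

**Proof.** We have $\Phi(y,s)\ge c_*$, with equality exactly when $s\in S_*$ and $y=x(s)$. Therefore $F(y)\ge c_*$, with equality exactly when $y\in x(S_*)$.

For $u,v\ge0$ we have $(u+v)^\alpha\le u^\alpha+v^\alpha$: by scaling we may take $u+v=1$, and then $u\le u^\alpha$ and $v\le v^\alpha$. With the triangle inequality, this gives

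$$\Phi(y,s)\le\Phi(z,s)+M|y-z|^\alpha.$$

Minimize both sides over $s$, and then exchange $y$ and $z$. ∎

Since $x$ is one-to-one, Proposition 1 and Theorem 1 prove that **Programs 1 and 2 are equivalent.** It remains to find the parameters for which $F$ retains the cost of every feasible strategy.

**Theorem 2** *If $3^\alpha\beta\le1$ and $M\ge6^\alpha D$, then for all $s,t\in S$,*

$$|\tilde c(s)-\tilde c(t)|\le M|x(s)-x(t)|^\alpha \qquad\text{and}\qquad F(x(t))=\tilde c(t). \tag{6}$$

**Proof.** Let $s\ne t$ first differ in period $k+1$, where $k\ge0$. Their first $k$ period costs cancel, and their first $k$ digits cancel, so

$$|\tilde c(s)-\tilde c(t)|\le\sum_{n>k}2B\beta^n=D\beta^k, \tag{7}$$

$$|x(s)-x(t)|\ge3^{-k-1}-\sum_{n>k+1}3^{-n}=3^{-k}/6. \tag{8}$$

Since $\beta\le3^{-\alpha}$,

$$|\tilde c(s)-\tilde c(t)|\le D(3^{-k})^\alpha\le6^\alpha D\,|x(s)-x(t)|^\alpha. \tag{9}$$

This proves the inequality in (6). It follows that $\Phi(x(t),s)\ge\tilde c(t)$ for every $s\in S$, with equality at $s=t$. Hence $F(x(t))=\tilde c(t)$. ∎

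The following corollary contains Theorem 1, Corollary 1 and Proposition 1 of [1], together with the statement there that the optimal solutions are preserved.

**Corollary 1** *Let $\alpha=\min\{\log_3(1/\beta),1\}$ and $M=6B/(1-\beta)$. Then $\tilde c\circ x^{-1}$ is $(M,\alpha)$-Hölder on $x(S)$, and $F$ is an $(M,\alpha)$-Hölder extension of it to $[0,1]$. Both functions have minimum $c_*$ and the nonempty set of minimizers $x(S_*)$. The same holds with $M=4B/(1-\beta)$.*

**Proof.** Here $3^\alpha\beta\le1$, so

$$6^\alpha D=2^{1+\alpha}(3^\alpha\beta)\frac{B}{1-\beta}\le\frac{4B}{1-\beta}.$$

Apply Theorems 1 and 2. ∎

## 5 Discussion

The same argument gives the Lipschitz theorem of [1]. For $m\in\mathbb N$, distribute the decisions cyclically among $m$ coordinates:

$$\underline x(s)=(x^1(s),\dots,x^m(s)),\qquad x^i(s)=x(s_i,s_{m+i},s_{2m+i},\dots).$$

In (2), (4), (5) and (6), replace $x$ by $\underline x$, the interval by $[0,1]^m$, and distances between points by Euclidean distances.

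**Theorem 3** *With these replacements, Theorem 1 holds as stated, and Theorem 2 holds whenever $3^\alpha\beta^m\le1$ and $M\ge6^\alpha D$. In particular, if $m\ge\log_\beta(1/3)$, one may take $\alpha=1$ and $M=12B\beta/(1-\beta)$.*

**Proof.** The map $\underline x$ is continuous and one-to-one, and the proof of Theorem 1 is unchanged. Let $s\ne t$ first differ in period $mk+i$, where $k\ge0$ and $1\le i\le m$. They share their first $mk$ decisions, so as in (7) their costs differ by at most $D\beta^{mk}$. Applying (8) to coordinate $i$ gives $\|\underline x(s)-\underline x(t)\|\ge3^{-k}/6$. Since $\beta^m\le3^{-\alpha}$, inequality (9) and the rest of that proof follow as before. ∎

Theorem 2 of [1] has the Lipschitz constant $6B\beta^{1-m}/(1-\beta)$ for the same range of $m$. That constant is at least $18B\beta/(1-\beta)$, because $\beta^{-m}\ge3$. Theorem 3 therefore implies it, with a smaller constant that does not depend on $m$.

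For these encodings, neither condition in Theorem 3 can be weakened if (6) is to hold for every problem with given $B$, $\gamma$ and $r$. The case $m=1$ shows the same for Theorem 2.

**Example 1** Take $S=Z$.

(a) Let $c(s,n)=s_nB(1+\gamma)^n$. Compare the zero strategy with the strategy whose only 1 is in period $mk+1$. Their costs differ by $B\beta^{mk+1}$, and their images are $3^{-k-1}$ apart. Letting $k\to\infty$ in (6) forces $3^\alpha\beta^m\le1$.

(b) Let $c(s,n)=(2s_1-1)B(1+\gamma)^n$. Let $s$ have its only 1 in period 1, and let $t$ have 1's exactly in periods $m+1,2m+1,\dots$. Their costs differ by $D$, and their images are $1/3-1/6=1/6$ apart. So (6) forces $M\ge6^\alpha D$.

Finally, with the parameters of Corollary 1, $F$ is exactly the extended objective of [1]. As there, each value of $F$ is defined by a minimization over all feasible strategies. Thus choosing a small $M$ in Theorem 1 does not by itself make Program 1 easier to solve.
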